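# Sharp Energy Thresholds for Sequential Compressed Sensing from Signs

Claude

*Autonomous unpublished manuscript*

***Abstract*—The sequential compressed sensing procedure of Haupt, Baraniuk, Castro and Nowak reads only the signs of its noisy measurements. We determine, to first order, the least signal-to-noise ratio at which any such procedure recovers a support exactly with error probability $\delta$. For signals with at most $k_+$ positive and $k_-$ negative entries, $1\le k_-\le k_+$, it is $2\log k_+ +(\pi-2)\log k_- +\pi\log(1/\delta)$. For non-negative $k$-sparse signals it is $\max\{2\log(k/\delta),\pi\log(1/\delta)\}$. If the non-zero entries of each sensing row must have equal magnitude, as in that procedure, it is $\pi\log(k/\delta)$ in both cases, with $k$ the total sparsity. These results hold for Gaussian noise and arbitrary dynamic range, when $k\to\infty$, $k=o(n)$ in dimension $n$, and $\delta\to0$ at most polynomially fast in $k$. Each threshold is attained with $(1+\epsilon)k\log_2(n/k)$ sign measurements, which is also optimal to first order.**

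***Index Terms*—Adaptive sensing, one-bit compressed sensing, support recovery, lower bounds**

## I. Introduction

Let $\mathbf x\in\mathbb R^n$ have at most $k$ non-zero entries, each of magnitude at least $\mu$. A sequential design measures $\langle\mathbf a_t,\mathbf x\rangle+w_t$, where the $w_t$ are i.i.d. $N(0,\sigma^2)$ and each row $\mathbf a_t$ may depend on earlier outcomes. The rows obey the energy constraint

$$\mathbb E\sum_t\|\mathbf a_t\|_2^2\le M. \tag{1}$$

The difficulty of finding the support $\mathcal S$ is governed by the signal-to-noise ratio

$$\rho=\frac{\mu^2M}{n\sigma^2}.$$

Haupt, Baraniuk, Castro and Nowak [1] showed that their Sequential Compressed Sensing (SCS) procedure succeeds when $\rho$ exceeds a constant times $\log k+\log\log\log n$, whatever the dynamic range of $\mathbf x$. It uses $O(k\max\{\log k\log\log n,\log n\})$ measurements.

SCS needs less from the sensor than this model provides. Each of its matrices has at most one non-zero entry per column, and only the signs of the back-projections are used. The whole procedure therefore runs on the bits

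$$y_t=\operatorname{sgn}\big(\langle\mathbf a_t,\mathbf x\rangle+w_t\big). \tag{2}$$

Its rows are also *ternary*: each lies in $\{0,\pm\alpha\}^n$ for some $\alpha$.

We ask how far the guarantee of SCS can be improved while keeping one or both of these features. With real-valued measurements the benchmark is $\rho\sim2\log k$ [3], [4]. With signs and ternary rows, we show that the limit is $\pi\log k$. With signs and general rows, non-negative signals can be recovered at $2\log k$, because one recovered entry can be used to shift the threshold of the quantizer. A shifted threshold helps with only one sign at a time. The resulting cost of allowing $k_-$ entries of the minority sign is exactly $(\pi-2)\log k_-$, to first order.

## II. Main Result

Fix integers $k_+\ge k_-\ge0$ and let $k=k_++k_-$. Let $\mathcal X$ be the set of vectors with at most $k_+$ positive and at most $k_-$ negative entries, all of magnitude at least $\mu$. No upper bound on the magnitudes is assumed.

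A *procedure* makes at most $m<\infty$ measurements (2), choosing each row from earlier signs and internal randomness, and outputs a set $\widehat{\mathcal S}$. It is *$\delta$-reliable* if (1) holds and $\Pr(\widehat{\mathcal S}\ne\mathcal S)\le\delta$ for every $\mathbf x\in\mathcal X$. It is *ternary* if all its rows are, where $\alpha$ may change from row to row. Define

$$\rho^*=\begin{cases}2\log(k_+/\delta)+(\pi-2)\log(k_-/\delta),&\text{general rows, }k_-\ge1,\\[2pt] \max\{2\log(k/\delta),\ \pi\log(1/\delta)\},&\text{general rows, }k_-=0,\\[2pt] \pi\log(k/\delta),&\text{ternary rows.}\end{cases} \tag{3}$$

**Theorem 1.** *In each of the three cases of (3), the following hold.*

*(a) For all $1\le k<n$ and $0<\delta<1$, every $\delta$-reliable procedure satisfies*

$$\rho\ge\Big(1-\frac kn\Big)\big((1-\delta)\rho^*-5\big),\qquad m\ge\log_2\binom nk+\log_2(1-\delta).$$

*(b) Fix $0<\epsilon<1$. Let $k\to\infty$ with $k/n\to0$ and $\log(1/\delta)=O(\log k)$. If $\rho\ge(1+\epsilon)\rho^*$, then Algorithm 1 is eventually $\delta$-reliable. On every run it uses energy at most $M$ and at most $(1+\epsilon)k\log_2(n/k)$ measurements.*

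When also $\delta\to0$, the two parts match. The least energy and the least number of measurements are then attained by the same procedure.

The proof of (a) gives three further facts.

1. For $k_-\ge1$, the general-row bound holds even if the sensor may subtract a freely and adaptively chosen threshold before taking each sign.
2. The constants $2$ and $\pi-2$ do not come from uncertainty about the sparsity or the amplitudes. Suppose the procedure need only handle signals with exactly $k_\pm$ entries equal to $\pm\mu$. Then (a) holds with $2\log(k_++1)+(\pi-2)\log(k_-+1)$ in place of $\rho^*$.
3. For real-valued measurements, the bound on $\rho$ holds with $2\log(k_+/\delta)$ in place of $\rho^*$. So in the matching regime, reading only signs costs nothing to first order for non-negative signals, provided $\log(1/\delta)\le\frac{2}{\pi-2}\log k$.

Part (b) is asymptotic, and we have not optimized its lower-order terms. Algorithm 1 also uses many more rounds of feedback than SCS.

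## III. Sequential Sign Sensing Algorithm

The closest earlier algorithm is CASS, due to Malloy and Nowak [2]. It recovers non-negative signals when $\rho\ge20\log(8k/\delta)$, from $2k\log_2(n/k)$ real-valued measurements. For signed signals, its exact recovery guarantee needs order $k^2$ measurements. Castro [3] proved a lower bound $\rho\gtrsim2\log k$ for procedures with a small expected number of support errors. Castro and Tánczos [4] match it for sparse signals by testing every coordinate sequentially. Our lower bound uses a change of measure of the same kind. Gupta, Nowak and Recht [5] gave an adaptive one-bit scheme with $O(k\log n)$ measurements that tolerates a large dynamic range.

The factor $\pi/2$ is the classical loss from hard decisions, and it persists in adaptive one-bit estimation of a Gaussian mean [6]. Koch and Lapidoth [7] showed that, in communication, an asymmetric threshold with large signal amplitudes removes this loss. Our pilot screen uses their idea, with the threshold supplied by the unknown signal. We also borrow hashing with decreasing sparsity [8], compressive bisection [9], [10], and the bisection amplitudes of [2]. The main new ingredients are the two-sided divergence inequality of Lemma 1 and routines that select a pilot and verify all candidates from $O(k)$ signs.

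Rescaling the signal and the rows, we assume from now on that $\mu=\sigma=1$, so that $M=\rho n$. Write $\mathbf 1_B$ for the indicator vector of $B$, and $\mathbf e_i=\mathbf 1_{\{i\}}$. Let $b$ be a large integer depending only on $\epsilon$.

### A. Pooling and Screening

The algorithm builds a list of candidate indices in passes. For pass $\ell$, set

$$k_\ell=\big\lceil\max\{2^{1-\ell}k,\sqrt k\}\big\rceil,\qquad r_\ell=\lceil e^b\rceil k_\ell,\qquad n_\ell=\lceil n/r_\ell\rceil .$$

Hash the unlisted indices independently and uniformly into $r_\ell$ cells. Split each cell into as few *pools* of size at most $n_\ell$ as possible. This gives at most $2r_\ell$ pools. Each pool $B$ undergoes one of two screens.

- **Symmetric screen.** Measure $b^{-1/2}\mathbf 1_B$ a total of $b^2$ times. The pool *fires* if the sum of the signs has absolute value at least $b^{5/4}$.
- **Pilot screen.** Given a listed index $p$ with estimated sign $s_p$, measure $\sqrt b\,\mathbf 1_B-b^{1/4}s_p\mathbf e_p$ once. The pool fires if the outcome is $+1$.

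A pool that fires is *searched*. First measure $2\sqrt b\,\mathbf 1_B$ a total of $2b$ times, and abandon the pool unless all outcomes equal a common sign $s$. Then, for $j=1,2,\dots$, split the current set as evenly as possible into $B'$ and $B''$ and measure $2\sqrt{bj}\,(\mathbf 1_{B'}-\mathbf 1_{B''})$. Keep $B'$ if the outcome is $s$, and $B''$ otherwise. When one index remains, add it to the list.

### B. Cleaning and Pilot Selection

A zero coordinate produces random signs. Verifying the candidates separately would therefore take order $k\log k$ measurements, which can be too many. We compare them with each other instead. Let $\Lambda^2=\sqrt{n/k}\,\log k$.

**CLEAN.** For each listed $i$, measure $\Lambda\mathbf e_i$ and call the outcome $s_i$. A *test* of $i$ measures $\Lambda s_i\mathbf e_i$ and is passed if the outcome is $+1$. A *duel* measures $\Lambda(s_i\mathbf e_i-s_j\mathbf e_j)$; index $i$ wins on outcome $+1$, and $j$ wins otherwise.

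Start with a forest in which every listed index is a root, and repeat the following.

- If there are at least two roots, duel two of them, make the winner a child of the loser, and test the loser.
- If there is only one root, test it.

A root that fails a test is deleted, and its children become roots. Stop when the forest is empty or a sole root has passed $6k$ consecutive tests. Return the remaining indices with their signs.

**PILOT.** Run CLEAN on a copy of the list. If its output is empty, return nothing. Otherwise let $p$ be the first index of the output. For each further index $i$, measure $\Lambda(s_p\mathbf e_p-2s_i\mathbf e_i)$ and replace $p$ by $i$ if the outcome is $+1$. Finally measure $s_p\mathbf e_p/5$ a total of $k$ times. Return $(p,s_p)$ if at least $0.09k$ outcomes are $-1$, and return nothing otherwise.

> **Algorithm 1: Sequential Sign Sensing.**
>
> *Parameters.* Let $\kappa=1+\epsilon/4$ and $L=\lceil\kappa^2\rho^*/b\rceil$. Let $L_0=\lceil\kappa\pi\log(4k_-/\delta)/b\rceil$ if $k_-\ge1$, and $L_0=1$ if $k_-=0$. In the ternary case, take $L_0=L$ instead and omit PILOT.
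>
> *Stage 1 (Search).* Starting from an empty list, run passes $\ell=1,\dots,L$. Call PILOT once, after pass 1. Use the pilot screen if $\ell>L_0$ and a pilot was returned. Otherwise use the symmetric screen.
>
> *Stage 2 (Verification).* Output the indices returned by CLEAN.
>
> Abort before any measurement that would exceed the energy $M$ or the count $(1+\epsilon)k\log_2(n/k)$.

Only PILOT and the pilot screen use rows that are not ternary.

## IV. Proof of Main Result

### A. The Lower Bound

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Let $D$ denote relative entropy, and put

$$d(u,a)=D\big(\mathrm{Ber}(\Phi(u))\,\|\,\mathrm{Ber}(\Phi(u+a))\big).$$

The following lemma, proved in the Appendix, limits the evidence that one bit can give against shifts in both directions.

**Lemma 1.** *For all real $u$ and $a$:*

1) $2\,d(u,a)+(\pi-2)\,d(u,-a)\le a^2$;
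2) $d(u,a)\le a^2/\pi$ *whenever* $u(u+a)\ge0$.

The first inequality is asymptotically tight in two limits: $u=0$ with $a\to0$, and $1\ll-u\ll a$. These correspond to the two screens.

Let $P_{\mathbf x}$ be the law of the internal randomness and the observed signs. The chain rule gives

$$D(P_{\mathbf x}\|P_{\mathbf x\pm\mathbf e_i})=\mathbb E_{\mathbf x}\sum_t d\big(\langle\mathbf a_t,\mathbf x\rangle,\pm a_{t,i}\big). \tag{4}$$

Suppose first that $k_-\ge1$. Draw $X$ uniformly among the vectors with $k_+-1$ entries $+1$, $k_--1$ entries $-1$, and all others zero. Draw $I$ uniformly among its zero coordinates, and let $X^\pm=X\pm\mathbf e_I$. All three vectors lie in $\mathcal X$.

The event $\{\widehat{\mathcal S}=\operatorname{supp}X\}$ has probability at least $1-\delta$ when the signal is $X$. Given $X^+$, the index $I$ is uniform over its $k_+$ positive coordinates. Deleting these coordinates one at a time gives $k_+$ distinct wrong answers. So the same event has probability at most $\delta/k_+$ when the signal is $X^+$, and likewise at most $\delta/k_-$ when it is $X^-$. Data processing and the bound $D(\mathrm{Ber}(q)\|\mathrm{Ber}(q'))\ge q\log(1/q')-\log2$ yield

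$$D_\pm:=\mathbb E\,D(P_X\|P_{X^\pm})\ge(1-\delta)\log(k_\pm/\delta)-\log2. \tag{5}$$

Given $X$, the run on $X$ is independent of $I$. Hence (1), (4) and Lemma 1 give

$$2D_++(\pi-2)D_-\le\mathbb E\sum_t a_{t,I}^2\le\frac{M}{n-k}. \tag{6}$$

Combining (5) and (6) proves the bound on $\rho$ in this case.

If $k_-=0$, let $X$ have $k-1$ entries $+1$ and use only $X^+$. Lemma 1 implies $d(u,a)\le a^2/2$, which gives the term $2\log(k/\delta)$. Next take $X=0$. Then (5) holds for $D_+$ with $1$ in place of $k_+$, and $d(0,a)\le a^2/\pi$ gives the term $\pi\log(1/\delta)$.

For a ternary procedure, let $X$ have $k_+-1$ entries $+1$ and no others. If $\mathbf a_t\in\{0,\pm\alpha\}^n$, then $u=\langle\mathbf a_t,X\rangle$ lies in $\alpha\mathbb Z$, so $u(u+a_{t,I})\ge0$. The second part of Lemma 1 gives $\pi D_+\le M/(n-k)$. The claim follows from (5), since $k_+\ge k/2$ and $2\pi\log2<5$.

For the bound on $m$, draw the support uniformly among the sets of size $k$, with any admissible signs. For each value of the internal randomness at most $2^m$ outputs are possible. Thus $1-\delta\le2^m/\binom nk$. This proves (a).

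The three facts after Theorem 1 follow in the same way. A free threshold changes only the first argument of $d$ in (4). For exactly known sparsity, let $X$ have $k_\pm$ entries $\pm1$; distinctness of the answers alone then bounds the probability under $X^\pm$ by $1/(k_\pm+1)$. For real-valued measurements, replace $d(u,a)$ by $a^2/2$.

### B. The Upper Bound

We analyze the algorithm without its abort rule, and show that with probability at least $1-\delta$ it succeeds within both limits. Call a probability *negligible* if it is $k^{-\omega(1)}$, uniformly in $\mathbf x$ and in the history. Since $L=O(\log k)$ and $\log(1/\delta)=O(\log k)$, a union of $O(L)$ negligible events has probability $o(\delta)$.

A support index is *missing* if it is not listed, and *weak* if $|x_i|\le2$.

**Lemma 2.** *The following holds for sufficiently large $b$ and then sufficiently large $k$ and $n/k$. Suppose pass $\ell$ starts with at most $k_\ell$ missing indices. If it uses the pilot screen, suppose also that $1\le s_px_p\le10$ and that all missing entries are positive. Then, conditionally on the history:*

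1) *A given missing index $i$ stays missing with probability at most $e^{-b/(\kappa\pi)}$. If the pilot screen is used, or if $i$ is not weak, the probability is at most $e^{-b/(2\kappa)}$.*
2) *In a given set $T$ of at most $j$ missing indices, more than $j/2$ stay missing with probability at most $2e^{-j/128}$.*
3) *Except with negligible probability, the pass lists at most $\epsilon k_\ell/6$ zero coordinates and uses energy at most $(b+1)n$.*

**Lemma 3.** *Suppose the list has at most $2k$ indices. Except with negligible probability, the following hold.*

1) *CLEAN returns exactly the listed support indices, with their true signs.*
2) *Any pair returned by PILOT satisfies $1\le s_px_p\le10$, and a pair is returned if the list contains a weak index.*
3) *Each routine uses $O(k)$ measurements and energy $o(n\log k)$.*

Both lemmas are proved in the Appendix. Consider general rows first. Note that $\rho^*\ge2\log(k/2)$, that $\rho^*\ge\pi\log(1/\delta)$, and that $L_0\le L$ eventually. Declare the following events bad.

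- **(B1)** Some pass $\ell$ ends with more than $k_\ell/2$ missing indices, or violates a bound in part 3 of Lemma 2.
- **(B2)** A conclusion of Lemma 3 fails.
- **(B3)** There are at least $\log^2k$ weak indices, and pass 1 lists none of them.
- **(B4)** A negative entry is missing after pass $L_0$.

Eventually $\sum_\ell k_\ell\le2k+L(\sqrt k+1)\le3k$. So, until the first bad event, the list has at most $(1+\epsilon/2)k$ indices and the hypotheses of both lemmas hold. The probability that the first bad event is one of (B1)–(B3) is $o(\delta)$. For (B3) this follows from part 2 of Lemma 2, with $T$ the set of weak indices. By part 1, the probability that the first bad event is (B4) is at most

$$k_-e^{-bL_0/(\kappa\pi)}\le\delta/4 .$$

We next bound the probability that no bad event occurs but some positive entry is never listed. Fix a positive entry that is not weak, or fix a weak one and restrict to runs in which a pilot is returned. Multiplying the conditional bounds of Lemma 2 gives the probability bound

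$$\exp\Big(-\frac b\kappa\Big[\frac{L_0}{\pi}+\frac{L-L_0}{2}\Big]\Big)\le\exp\Big(-\frac{\kappa\rho^*}{2}+\frac{\pi-2}{2}\cdot\frac{bL_0}{\kappa\pi}\Big)\le\frac{\delta}{k_+}\,e^{-\epsilon\rho^*/8+O(1)},$$

where the last step uses (3) and the choice of $L_0$. Summing over the positive entries gives $o(\delta)$.

If no pilot is returned and no bad event occurs, there are fewer than $\log^2k$ weak indices. Their contribution is at most

$$(\log^2k)\,e^{-bL/(\kappa\pi)}\le\delta\,(\log^2k)\,e^{-\epsilon\rho^*/(4\pi)}=o(\delta).$$

In the ternary case only (B1) and (B2) are needed. The probability that neither occurs and some support index is never listed is at most $ke^{-bL/(\kappa\pi)}\le k(\delta/k)^\kappa=o(\delta)$.

In every case, then, with probability at least $1-\delta$ no bad event occurs, the whole support is listed, and CLEAN outputs $\mathcal S$. It remains to count the resources used on such a run. For large $b$, the energy is eventually at most

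$$L(b+1)n+o(n\log k)=\big(\kappa^2(1+1/b)+o(1)\big)\rho^*n\le(1+\epsilon)\rho^*n\le M .$$

The screens and the initial repetitions of the searches take at most $\sum_\ell2r_\ell(b^2+2b)=O(k)$ measurements. CLEAN and PILOT take $O(k)$ more. Each bisection lists one index. Pass $\ell$ has at most $2k_\ell$ bisections, each of at most $\lceil\log_2n_\ell\rceil\le\log_2(n/k)+\ell+1$ steps. Since $\sum_\ell(\ell+1)k_\ell=O(k)$, the total is at most

$$(1+\epsilon/2)\,k\log_2(n/k)+O(k).$$

As $n/k\to\infty$, this is eventually below $(1+\epsilon)k\log_2(n/k)$. The abort rule is therefore not triggered, and (b) follows. ∎

## Appendix

### A. Proof of Lemma 1

The case $u=0$ is Pólya's inequality [11]. The limit $a\to0$ is the familiar bound $2/\pi$ on the Fisher information of a thresholded Gaussian.

Let $\nu(v)=\phi(v)/\Phi(-v)$ and $h=\nu'=\nu(\nu-v)$. We use Sampford's theorem [12] that $0<h<1$ and $h$ is increasing on $\mathbb R$. Note that $h(0)=2/\pi$. Put

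$$g(v)=h(v)-\frac2\pi,\qquad \Delta(v)=-g(v)-g(-v),\qquad \eta=\frac\pi2-1\in(0.57,0.571).$$

We first establish three facts.

- **(F1)** $\Delta(v)\ge0$ for all $v$.
- **(F2)** $\Delta(v)\ge0.047v^2$ and $g(v)\le0.3v$ for $0\le v\le3/2$.
- **(F3)** $(1-\eta)g(v)\le\eta\Delta(v)$ for $v\ge3/2$.

*Proof of (F1) and (F2).* As $\Delta$ is even, take $v\ge0$. A standard planar Gaussian falls outside $[-v,v]^2$ with probability $4\Phi(v)\Phi(-v)$. Polar coordinates give

$$4\Phi(v)\Phi(-v)=\mathbb E\,e^{-v^2W/2},\qquad W=\sec^2\Theta,\quad\Theta\sim\mathrm{Unif}[0,\pi/4].$$

Here $1\le W\le2$, $\mathbb EW=4/\pi$, and $\operatorname{Var}W=\frac{16}{3\pi}-\frac{16}{\pi^2}>0.0765$.

Let $F(v)=-\log(4\Phi(v)\Phi(-v))$, so that $F''(v)=h(v)+h(-v)$. Let $\mathbb E_v$ and $\operatorname{Var}_v$ refer to the law of $W$ tilted by $e^{-v^2W/2}$. Then $F'(v)=v\,\mathbb E_vW$ and $\frac{d}{dv}\mathbb E_vW=-v\operatorname{Var}_vW$. Hence

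$$\Delta(v)=\frac4\pi-F''(v)=v^2\operatorname{Var}_vW+\int_0^vs\operatorname{Var}_sW\,ds\ \ge\ 0 .$$

The tilted law has density at least $e^{-v^2/2}$ with respect to the original law, so $\operatorname{Var}_vW\ge e^{-v^2/2}\operatorname{Var}W$. It follows that

$$\frac{\Delta(v)}{v^2}\ge0.0765\Big(e^{-v^2/2}+\frac{1-e^{-v^2/2}}{v^2}\Big).$$

The right side is decreasing in $v$ and exceeds $0.047$ at $v=3/2$.

By (F1), $F'(v)\le4v/\pi$ and $F(v)\le2v^2/\pi$. Differentiating the identity $\nu(v)+\nu(-v)=4\phi(v)e^{F(v)}$ gives

$$2g(v)\le h(v)-h(-v)=4\phi(v)e^{F(v)}\big(F'(v)-v\big)\le4\phi(0)\Big(\frac4\pi-1\Big)v\,e^{(2/\pi-1/2)v^2}.$$

For $v\le3/2$ the last expression is at most $0.594v$. This proves (F2).

*Proof of (F3).* The claim is equivalent to $1-h(v)\ge\eta\,h(-v)$. From $\nu(3/2)=1.9386\ldots$ and $\nu(-3/2)=0.1387\ldots$ we get

$$1-h(3/2)>0.149>0.130>\eta\,h(-3/2).$$

It therefore suffices to show that, for $v\ge3/2$, the function $e^vh(-v)$ is non-increasing and $e^v(1-h(v))$ is non-decreasing.

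For the first, $y=\nu(-v)+v$ increases with $v$, so $y\ge1.63$. Then

$$\frac{d}{dv}\log h(-v)=-y+\frac{1-h(-v)}{y}\le-y+\frac1y<-1 .$$

For the second, let $U$ be uniform on $(0,1)$ and define $Z_v$ by $\Phi(-Z_v)=U\Phi(-v)$. This is a standard Gaussian conditioned to exceed $v$, so its variance is $1-h(v)$. Moreover $\partial_vZ_v=\nu(v)/\nu(Z_v)$. On $[v,\infty)$, the derivative of $z\mapsto\nu(v)/\nu(z)$ has magnitude

$$\frac{\nu(v)}{\nu(z)}\big(\nu(z)-z\big)\le\nu(3/2)-3/2<\frac12 .$$

Thus, for an independent copy $Z'_v$, the quantity $e^{v/2}|Z_v-Z_v'|$ is non-decreasing. Half its second moment is $e^v(1-h(v))$, which proves (F3).

*Proof of the lemma.* Since $d(u,a)=d(-u,-a)$, we may assume $u\ge0$. Put $P=\Phi(u)\ge1/2$, $Q=1-P$ and $K(v)=Pg(-v)+Qg(v)$. The function $a\mapsto d(u,a)$ and its derivative vanish at $0$, and its second derivative is $2/\pi+K(u+a)$. So, for $a\ge0$,

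$$d(u,\pm a)=\frac{a^2}{\pi}+\int_0^a(a-s)K(u\pm s)\,ds. \tag{7}$$

By the definition of $\Delta$,

$$K(v)=-(P-Q)g(v)-P\Delta(v),\qquad K(-v)=(P-Q)g(v)-Q\Delta(v). \tag{8}$$

Hence $K\le0$ on $[0,\infty)$, and $K\le0$ everywhere if $u=0$. With (7), this proves part 2.

For part 1 we claim that

$$K(u-s)+\eta K(u+s)\le0\qquad\text{for all } s\ge0. \tag{9}$$

This is immediate when $s\le u$. Otherwise put $v=s-u>0$ and $z=s+u=v+2u$. Since $0\le g(v)\le g(z)$, (8) and (F1) bound the left side of (9) by

$$(P-Q)(1-\eta)g(v)-\eta P\Delta(z). \tag{10}$$

If $z\ge3/2$, then (10) is at most zero by (F3), because $P-Q\le P$ and $g(v)\le g(z)$. If $z\le3/2$, use (F2), $P-Q\le0.8u$ and $z^2\ge8uv$. They bound (10) by

$$\big(0.8\cdot0.43\cdot0.3-0.57\cdot0.5\cdot0.047\cdot8\big)uv=(0.1032-0.10716)\,uv\le0 .$$

This proves (9). It also follows that

$$K(u+s)+\eta K(u-s)\le(1-\eta^2)K(u+s)\le0 .$$

Inserting these two inequalities into (7) gives part 1 for both signs of $a$. ∎

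### B. Proof of Lemma 2

In this proof $o(1)$ refers to $b\to\infty$.

Consider a pool with exactly one missing index $i$. In the symmetric screen, each sign has mean of magnitude $2\Phi(|x_i|/\sqrt b)-1$. If $|x_i|\ge c$, where $c\in\{1,2\}$, Hoeffding's inequality bounds the probability of not firing by

$$\exp\Big(-\frac{\big[b^2(2\Phi(c/\sqrt b)-1)-b^{5/4}\big]^2}{2b^2}\Big)=e^{-(c^2/\pi-o(1))b}.$$

In the pilot screen, this probability is at most $\Phi(-\sqrt b+10b^{1/4})=e^{-(1/2-o(1))b}$. A search of the pool fails to list $i$ with probability at most

$$2b\,\Phi(-2\sqrt b)+\sum_{j\ge1}\Phi(-2\sqrt{bj})\le(b+1)e^{-2b}\le e^{-b}.$$

A missing index shares its cell with another one with probability at most $k_\ell/r_\ell\le e^{-b}$. Adding these bounds proves part 1, since $\kappa>1$.

For part 2, hash the missing indices one at a time, with those of $T$ last. Say that an index *clashes* if its cell already contains a missing index. The number $C$ of clashes in $T$ is stochastically dominated by $\mathrm{Bin}(j,e^{-b})$, and at most $2C$ indices of $T$ share a cell with another missing index. Given the pools, the other indices of $T$ stay missing independently, each with probability at most $1/16$ for large $b$. By Hoeffding's inequality, $C>j/8$ has probability at most $e^{-j/128}$. The same bound holds for the event that more than $j/4$ of those other indices stay missing. Part 2 follows.

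For part 3, call a pool *null* if it has no missing index. Under either screen, a null pool fires with probability at most $2e^{-\sqrt b/2}$. It reaches the bisection with probability at most $2\cdot4^{-b}$. A binomial variable with mean $\lambda$ exceeds $2\lambda$ with probability at most $e^{-\lambda/3}$. Since $k_\ell\ge\sqrt k$ and $b$ is fixed, the following all hold except with negligible probability:

- at most $8r_\ell e^{-\sqrt b/2}$ null pools fire;
- at most $8r_\ell4^{-b}$ null pools are bisected;
- at most $2e^{-b}k_\ell$ pools contain several missing indices;
- at most $2e^{-b}k_\ell$ pools with exactly one missing index list a wrong index.

As $r_\ell\le2e^bk_\ell$, the number of zero coordinates listed is at most $(16(e/4)^b+4e^{-b})k_\ell\le\epsilon k_\ell/6$.

The screens use energy at most $bn+2r_\ell\sqrt b$. The set split at step $j$ of a bisection has size at most $2^{2-j}n_\ell$. So one search uses energy at most

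$$8b^2n_\ell+4b\sum_{j\ge1} j\,2^{2-j}n_\ell\le40b^2n_\ell .$$

Eventually $n_\ell\le2n/r_\ell$, and at most $k_\ell+8r_\ell e^{-\sqrt b/2}$ pools fire. All searches together thus use energy at most $80b^2(e^{-b}+8e^{-\sqrt b/2})n$, which is below $n/2$ for large $b$. Finally $2r_\ell\sqrt b\le n/2$ once $n/k$ is large. ∎

### C. Proof of Lemma 3

The tests of a zero coordinate $i$ are independent fair coin flips, which we may generate in advance. Let $V_i$ count them up to and including the first failure. There are at most $2k$ listed zero coordinates, so

$$\Pr\Big(\sum_iV_i>6k\Big)\le\Pr\big(\mathrm{Bin}(6k,1/2)<2k\big)\le e^{-k/3}.$$

The first $40k$ noise variables of a call all have magnitude below $\Lambda/2$, except with probability $80ke^{-\Lambda^2/8}$. This is negligible because $n/k\to\infty$. Assume both events. The counts below show that the call ends within these $40k$ measurements.

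Every support index receives its true sign, passes every test, and wins every duel against a zero coordinate. It is therefore never deleted, and all its children are support indices. A zero coordinate cannot pass $6k$ tests. So the final root, if there is one, is a support index, and so is every vertex of its tree. This proves part 1.

Each duel removes one root. Deleting a zero coordinate $i$ creates at most $V_i$ roots, because $i$ is tested whenever it gains a child. There are therefore at most $2k+6k=8k$ duels. There are at most $6k$ tests of zero coordinates and at most $8k+6k$ tests of support indices. Including the initial signs, CLEAN makes at most $30k$ measurements, and PILOT makes at most $2k$ more. Each has energy at most $5\Lambda^2$, and $k\Lambda^2=\sqrt{nk}\log k=o(n\log k)$. This proves part 3.

In PILOT, replacing $p$ by $i$ requires $|x_p|>2|x_i|-1/2>|x_i|$, so $|x_p|$ never increases. Keeping $p$ requires $|x_p|<2|x_i|+1/2$. Hence the final $p$ has $|x_p|<5$ if the list contains a weak index. Each of the last $k$ outcomes is $-1$ with probability $\Phi(-|x_p|/5)$. This exceeds $0.15$ if $|x_p|\le5$ and is below $0.03$ if $|x_p|>10$. Hoeffding's inequality now gives part 2. ∎
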